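# How close can an automatic choice among arbitrary regression smoothers come to the best fit?

Claude

*Autonomous unpublished manuscript*

Short title: Choosing among arbitrary smoothers

Key words and phrases: smoothing parameter selection, realized loss, minimax rate, infinitely divisible errors, random coding.

## ABSTRACT

One of $M$ regression fits, all computed from the same $n$ observations, is to be chosen so that its squared error for that sample is nearly the smallest. The smoothers are arbitrary, apart from a bound on their differences, and the regression function need not be smooth. The minimax excess error is shown to have the exact order $\min\{1,(\log M)^{1/4}n^{-1/8}\}$ in two settings. The first is a fixed design with a known compound Poisson error law that has a jump density and an exponential moment. The second is a uniform random design with a bounded regression function, where the unknown error law ranges over a class defined by an exponential moment and a lower bound on its density component. The fixed design upper bound also covers known normal, Laplace and gamma errors, but a matching lower bound for those particular laws is not proved.

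## 1. Introduction

Suppose that a mean function $m$ is to be recovered from observations

$$Y_i=m(x_i)+\epsilon_i,\qquad i=1,\ldots,n,$$

with independent, identically distributed errors. A smoothing method gives one curve $\hat m_h$ for each value of a parameter $h$. Härdle, Hall and Marron (1988) took the optimal parameter to be the one whose curve is closest to $m$ for the sample actually observed, and asked how near an automatic choice comes to it. For kernel smoothers and twice differentiable $m$, they found that cross-validation and its relatives have excess squared error of order $n^{-1}$. They also conjectured that the corresponding bandwidth rate cannot be improved. Efficient selection in that setting was later treated by Hall and Johnstone (1992).

The same question can be asked of any method, including trees, subset searches and neural networks. The known answers depend on the structure of the method. Kneip (1994) treats ordered linear smoothers for every $m$, and Bellec and Zhang (2021) treat differentiable estimators. Wainwright (2025) bounds the realized error of a black box fit from above under a non-expansiveness condition. Adding noise to the data, as in Breiman (1992), gives unbiased risk estimates for arbitrary estimators, but for a noisier problem (Oliveira, Lei and Tibshirani 2021). Holding data out similarly assesses curves other than those fitted to the whole sample.

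There are also negative results. Bates, Hastie and Tibshirani (2024) show that cross-validation does not track the realized error of least squares. Luo and Barber (2024) give limits for black box inference on average performance. Gastpar, Nachum, Shafer and Weinberger (2024) show that, with noiseless labels, the realized error of some algorithms cannot be estimated at all.

This paper finds the minimax answer when no structure is assumed. In the two noisy settings described in the abstract, the best fit can always be approached, and for a fixed number of fits the best possible rate is $n^{-1/8}$. The upper bound is attained by a simple selector that only calls the smoothers. Most of the work goes into the lower bound, which applies even to selectors that know the smoothers completely and have unlimited computing power.

Section 2 gives the selector and the theorems. Section 3 contains remarks, and Section 4 concludes. All proofs are in the appendix.

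## 2. Behavior of the best automatic choice

First let $x_i=i/n$, write $\langle f,g\rangle=n^{-1}\sum_i f(x_i)g(x_i)$, and let $\|\cdot\|$ be the corresponding norm. A *family* consists of $M\ge2$ measurable maps $\hat m_1,\ldots,\hat m_M$ from data to fitted values such that, for all data,

$$|\hat m_h-\hat m_{h'}|\le 1\quad\text{pointwise, for all }h,h'. \tag{2.1}$$

The optimum $\hat h_0$ minimizes the average square error

$$d_A(h)=\|\hat m_h-m\|^2 .$$

A selector $\hat h$ may be randomized, and may depend on the family and on the error law $F$. The quantity of interest is

$$R_A=\sup_{\text{families}}\ \inf_{\hat h}\ \sup_m\ E[d_A(\hat h)-d_A(\hat h_0)],$$

where $m$ is unrestricted. It will be compared with

$$r=\min\{1,\ (\log M)^{1/4}n^{-1/8}\}.$$

Since $F$ is known, shifting it does not change the problem, so its mean need not be zero. For the upper bound, assume that $F$ is infinitely divisible, with convolution powers $F_t$, and that for some $a>0$,

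$$\int e^{2a|x|}\,dF(x)<\infty,\qquad \chi^2(F\,\|\,F_{1+t})=O(t^2)\ \text{ as }t\downarrow0. \tag{2.2}$$

Here $\chi^2(P\|Q)=\int(dP/dQ-1)^2dQ$. Direct calculation verifies (2.2) for normal, gamma and Poisson laws. Since $\chi^2$ cannot increase under a common randomization, (2.2) also holds for Laplace laws and for compound Poisson laws with an exponential moment.

The selector builds a stand-in $\tilde m$ for $m$ that is accurate in the directions along which the fits differ. Put $K=\lceil r^{-2}\rceil$ and $\tau=n^{-1/2}/K$.

(i) Draw $k$ uniformly from $\{0,\ldots,K-1\}$. Set $Y^0=Y$ and $Y^l=Y^{l-1}+\xi^l$, where the coordinates of the $\xi^l$ are independent draws from $F_\tau$.

(ii) The *contrasts at stage* $l$ are the functions $g=\hat m_h-\hat m_1$ computed from $Y^l$. For $l\ge1$ give each the score $L_l(g)=\langle g,Y^l-\xi^l/\tau\rangle$.

(iii) Start from $\tilde m_k=Y^k$. For $l=k,\ldots,1$, take the stage $l$ contrast maximizing $|L_l(g)-\langle g,\tilde m_l\rangle|$, and put
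$$\tilde m_{l-1}=\tilde m_l+\{L_l(g)-\langle g,\tilde m_l\rangle\}\,g .$$

(iv) Choose $\hat h$ to minimize $\|\hat m_h-\tilde m_0\|$, with the fits computed from the original data.

Throughout, $n$ is taken sufficiently large. The threshold and the positive constants $c,C$ depend only on the error law, or on the class of error laws, and never on $M$.

**Theorem 1:** If $F$ is known, infinitely divisible and satisfies (2.2), then for every family and every $m$ this selector satisfies

$$E[d_A(\hat h)-d_A(\hat h_0)]\le Cr .$$

Slow as this rate is, it cannot be improved under these assumptions. This follows from the main result.

**Theorem 2:** Let $F$ put mass $p\in(0,1)$ at zero and spread the remaining mass according to a probability density $f$ with finite mean. Then

$$R_A\ge cr .$$

In particular, $cr\le R_A\le Cr$ for every compound Poisson error law with a jump density and an exponential moment.

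With a random design the error law need not be known. Let the $x_i$ be independent, uniform on $[0,1]$ and independent of the errors, and let $|m|\le1$. Use the inner product of $L^2[0,1]$, so that the loss of a square integrable fit is $d_I(h)=\int(\hat m_h-m)^2$. Fix $B\ge10$ and $0<b\le1/9$. Let $\mathcal F$ consist of the mean zero laws with $Ee^{|\epsilon|}\le B$ that are at least $b$ times Lebesgue measure on $[-2,2]$. Define $R_I$ like $R_A$, with $d_I$ in place of $d_A$, with the inner supremum over $|m|\le1$ and $F\in\mathcal F$, and with selectors that do not know $F$.

The selector needs three changes. Stage $l$ is obtained from stage $l-1$ by replacing each pair, independently with probability $\tau$, by a uniform point of $[0,1]\times[-1,1]$. The score is $L_l(g)=(n\tau)^{-1}\sum g(x)y$, summed over the pairs just removed. The starting value is $\tilde m_k=0$.

**Theorem 3:** In this random design setting, $cr\le R_I\le Cr$, and the modified selector attains the upper bound.

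## 3. Discussion and Remarks

**Remark 3.1:** The same rates hold for estimating all the realized differences $d_A(h)-d_A(1)$, or $d_I(h)-d_I(1)$, in expected maximum error. The proofs of the upper bounds show that substituting $\tilde m_0$ for $m$ achieves error $Cr$. Conversely, minimizing any such estimates gives a selector whose excess error is at most twice their maximum error. So in the settings of Theorems 2 and 3, no replacement for cross-validation can compare arbitrary fits more accurately.

**Remark 3.2:** Informally, the exponent arises as follows. About $\sqrt n$ observations' worth of information can be withheld without much change in the law of the data. Divided into $K$ validation batches, it measures $M$ contrasts with squared error $K\log M/\sqrt n$. The stand-in can absorb only a bounded total of squared corrections, so its typical squared error is $1/K$. These two terms balance at $r^2$.

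**Remark 3.3:** The lower bound combines two effects. In a linear model with about $\sqrt n$ more observations than parameters, a constant share of the prediction error lies in about $\sqrt n$ directions that depend on the sample. This is the interpolation peak discussed by Belkin, Hsu, Ma and Mandal (2019). For $M=2$, these directions are divided into blocks of size about $n^{1/4}$, and a random code is placed on each. With probability bounded away from zero, some block is on the verge of being decoded. One missing bit then moves the predictions by $(n^{1/4}/\sqrt n)^{1/2}=n^{-1/8}$.

**Remark 3.4:** Several ingredients are borrowed. Scoring each fit on information not yet supplied to it is the progressive validation of Blum, Kalai and Langford (1999). Correcting a stand-in along its worst query follows the pattern of Hardt and Rothblum (2010). Averkamp and Houdré (2006) extended unbiased risk estimation to infinitely divisible errors. The chain rule argument in Lemma 3 is the pinning device of Montanari (2008) and Raghavendra and Tan (2012).

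**Remark 3.5:** These are worst case results. The least favorable regression functions are rough and the least favorable smoothers are artificial, so there is no conflict with the rate $n^{-1}$ for kernel estimates of a smooth curve. Both lower bounds use error laws with atoms. For a known normal law only the upper bound is proved here, and the exact exponent is not determined.

## 4. Conclusions

Under the noise conditions above, the best fit for the observed sample is an attainable target for every smoothing method satisfying (2.1). No linearity, continuity or stability is needed, and $O(n^{1/4})$ evaluations of the family suffice. The price is an excess error of order $(\log M)^{1/4}n^{-1/8}$, and in the settings of Theorems 2 and 3 no selector can avoid it. Any faster guarantee there must use further information about the smoothers, the regression function or the errors.

## Appendix

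**Proof of Theorem 1:** Let $\Delta(k,l)$ be the maximum of $|\langle g,\tilde m_l-m\rangle|$ over the stage $l$ contrasts, when recursion (iii) starts at stage $k$. Since

$$d_A(h)-d_A(h')=\|\hat m_h-\tilde m_0\|^2-\|\hat m_{h'}-\tilde m_0\|^2+2\langle\hat m_h-\hat m_{h'},\tilde m_0-m\rangle,$$

the excess error is at most $4\Delta(k,0)$. If $r=1$, then $k=0$ and $E\Delta(0,0)\le E\|Y-m\|\le C$. Assume from now on that $r<1$.

For fixed $k$ and $m$, the variable $\Delta(k+l,l)$ is the same function of $Y^l$ and of $k$ independent increments for every $l$. For $l\le K$ we have $l\tau\le n^{-1/2}$. By (2.2), the density of the law of $Y^0$ with respect to that of $Y^l$ therefore has second moment at most $(1+C/n)^n\le e^C$. The Cauchy–Schwarz inequality gives

$$E\Delta(k,0)\le C\{E\Delta(K,K-k)^2\}^{1/2}. \tag{A.1}$$

Consider the run started at $K$, and let $\eta_l=\max_g|L_l(g)-\langle g,m\rangle|$. For the contrast $g$ chosen at stage $l$, put $u=\langle g,m-\tilde m_l\rangle$. Because $\|g\|\le1$,

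$$\|\tilde m_{l-1}-m\|^2\le\|\tilde m_l-m\|^2-u^2+\eta_l^2 .$$

By the choice of $g$, $\Delta(K,l)\le|u|+2\eta_l$. Squaring and summing,

$$\frac1K\sum_{l=1}^K E\Delta(K,l)^2\le\frac2K E\|\tilde m_K-m\|^2+10\max_l E\eta_l^2. \tag{A.2}$$

The first term is at most $Cr^2$. By (A.1) and Jensen's inequality, it remains to show that $E\eta_l^2\le Cr^2$.

We use a maximal inequality. Suppose each of $M$ sums $\sum_i(X_i-EX_i)$ has independent terms with $\sum_iE(X_i^2e^{a|X_i|})\le V$. Each sum has log moment generating function at most $\lambda^2V/2$ for $|\lambda|\le a$. Chernoff's bound and a union bound then give

$$E\max\Big|\sum_i(X_i-EX_i)\Big|^2\le C(V\log M+\log^2M). \tag{A.3}$$

Write $e=Y^l-m$. Differentiating characteristic functions shows that $E(\xi^l_i\mid e_i)=\tau e_i/(1+l\tau)$. Hence

$$L_l(g)-\langle g,m\rangle=\frac{l\tau}{1+l\tau}\langle g,e\rangle-\tau^{-1}\langle g,\xi^l-E(\xi^l\mid e)\rangle .$$

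The maximum of the first term has mean square $O(n^{-1})$. Given $e$, the contrasts are fixed and the $\xi_i^l$ are independent. So (A.3) applies conditionally, with $V=\sum_iE\{(\xi_i^l)^2e^{a|\xi_i^l|}\mid e_i\}$.

Now $x^2e^{a|x|}\le C(\cosh 2ax-1)$, and the moment generating function of $F_\tau$ is the $\tau$th power of that of $F$. Thus $EV\le Cn\tau$. Finally, $\log M/(n\tau)=Kr^4\le2r^2$, which gives $E\eta_l^2\le Cr^2$. ∎

**Proof of the upper bound in Theorem 3:** Let $P$ be the law of one pair, and let $Q$ be uniform on $[0,1]\times[-1,1]$. Then $P\ge2bQ$. The stage $l$ pairs are independent with law $P_l=(1-t)P+tQ$, where $t=1-(1-\tau)^l\le n^{-1/2}$. Since

$$\chi^2(P\|P_l)\le t^2\chi^2(Q\|P)/(1-t)\le C/n,$$

both (A.1) and (A.2) hold as before.

Condition on stage $l$ and on the set of $N$ indices just replaced. The removed pairs are then independent with law $P_{l-1}$, and $g(x)y$ has mean $(1-\tau)^{l-1}\langle g,m\rangle$. Apply (A.3) with $a=1/2$ and $V=CN$. Since $E\{N/(n\tau)-1\}^2\le(n\tau)^{-1}$, we again obtain $E\eta_l^2\le Cr^2$. ∎

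**Proof of Theorem 2:** The proof rests on a latent linear model. Fix $p_0\in(0,1)$ and a small $\delta>0$, and put

$$j=\lfloor\sqrt n\rfloor,\qquad d=\lfloor p_0n\rfloor-j,\qquad s=\min\{\lfloor\log_2M\rfloor,\lfloor\delta j\rfloor\},$$

$$\nu=\lfloor(\delta j/s)^{1/2}\rfloor,\qquad W=s\nu,\qquad q=W\nu\le\delta j,\qquad\kappa=(s\nu/j)^{1/2}.$$

Then $j^{-1}\le\kappa^2\le\delta$. For fixed $\delta$, we have $\kappa\ge cr$, and $W\to\infty$ uniformly in $M$.

Let $\alpha\in\mathbb R^d$, and let $\gamma\in\mathbb R^q$ consist of blocks $\gamma_1,\ldots,\gamma_W\in\mathbb R^\nu$. Each unit $i=1,\ldots,n$, and one fresh unit $i=*$, has a label $\ell_i=(a_i,b_i,\omega_i)$ and values

$$U_i=j^{-1/2}a_i\cdot\gamma+b_i\cdot\alpha+\zeta_i,\qquad T_i=\cos(j^{-1/2}U_i+\omega_i).$$

Here $\gamma,\alpha,a_i,b_i,\zeta_i$ are standard normal, the $\omega_i$ are uniform on $[0,2\pi]$, and all are independent. Independently, each of the units $1,\ldots,n$ belongs to a set $\mathcal O$ with probability $p_0$. Put $N=|\mathcal O|$ and

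$$D_0=(\mathcal O,(\ell_i,U_i)_{i\in\mathcal O}).$$

A *hint* is a random element $Z$ generated from $\gamma$ and independent randomness. Given a hint, write $D=(D_0,Z)$ and $\bar\gamma=E(\gamma\mid D)$.

We use Lemma 1 below, which is deduced from Lemmas 2 and 3. The constants in those two lemmas depend on $p_0$ but not on $\delta$, provided that $\delta$ is small and $n$ is large.

**Lemma 1:** For a sufficiently small fixed $\delta$, there are a hint, an index $H=H(D,\gamma)\in\{1,\ldots,M\}$ and signs $g_h(D,\ell_*)\in\{-1,1\}$ such that

$$\Gamma=E\big[g_H(D,\ell_*)\{T_*-E(T_*\mid D,\ell_*)\}\,\big|\,D\big]$$

satisfies $E\Gamma\ge cr$.

**Lemma 2:** There is an event $\mathcal G$ of probability at least $c$, determined by $D_0$ and invariant under permutations of the blocks, on which the following hold. Given $D_0$, $\gamma$ is $N(\hat\gamma,\Sigma)$, and

$$E(T_*\mid D_0,\gamma,\ell_*)=e^{-v/2}\cos\{t\cdot(\gamma-\hat\gamma)+\omega'\}.$$

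Here $t,v,\omega'$ are functions of $(D_0,\ell_*)$. Given $D_0$, the vector $t$ is $N(0,\Lambda)$, and $\omega'$ is uniform modulo $2\pi$ and independent of $(t,v)$. Moreover,

$$C_1^{-1}\mathrm{Id}\le\Sigma\le\mathrm{Id},\qquad C_1^{-1}\mathrm{Id}\le j\Lambda\le C_1\mathrm{Id},\qquad P(v>C_1\mid D_0)\le C/j .$$

**Lemma 3:** Call block $l$ *split* if some unit vector $z_l\in\mathbb R^\nu$, depending on $D$, satisfies

$$E\{|z_l\cdot(\gamma_l-\bar\gamma_l)|\mid D\}>c_1\sqrt\nu .$$

There are a hint and a constant $c_1>0$ such that the number $X$ of split blocks satisfies $E\{\min(s,X)\mid\mathcal G\}\ge cs$.

To finish the proof of Theorem 2, the latent model is placed inside the regression problem, first in an idealized form.

Given the latent variables, generate a value $\theta_i$ independently for each unit. With probability $1/(2-p)$ the unit is *marked*, and $\theta_i=V+\epsilon'$. Otherwise $\theta_i=V+\xi$. Here $\epsilon'$ has law $F$ and $\xi$ has density $f$. Independently of these, $V=\pm1/2$ has mean $T_i/2$ for a marked unit and $-T_i/2$ otherwise.

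Put $Y_i=\theta_i+\epsilon_i$, and let $\mathcal O$ consist of the marked units with $\epsilon_i=0$. Thus $p_0=p/(2-p)$, and $\mathcal O$ is independent of the latent variables.

A unit outside $\mathcal O$ is marked with probability exactly $1/2$. In either case $Y_i=V+\xi+\epsilon'$, with the observation error supplying the missing summand. On mixing the two cases, the three summands are independent and $V$ is symmetric, whatever the value of $T_i$. So these responses carry no information about the latent variables.

Given the three summands, the unit is marked with probability $1/2+VT_i$. Therefore, for $i\notin\mathcal O$,

$$E(\theta_i\mid Y_i,T_i)=\varphi_0(Y_i)+\varphi_1(Y_i)T_i,\qquad\varphi_1(y)=E\{V(\epsilon'-\xi)\mid Y_i=y\}, \tag{A.4}$$

for some function $\varphi_0$. If $\hat f$ is the characteristic function of $f$, then

$$E\{V(\epsilon'-\xi)e^{\mathrm i uY_i}\}=-\tfrac12\,p\sin(u/2)\hat f'(u).$$

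This is not identically zero, so $c_F=E|\varphi_1(Y_i)|>0$.

The *ideal data* consist of $D$, all labels and all responses. Let $\bar\theta_i$ be the conditional mean of $\theta_i$ given the ideal data. Define all fits to be zero on $\mathcal O$. Off $\mathcal O$, taking $\operatorname{sgn}0=1$, put

$$\hat m_h(x_i)=\bar\theta_i+\tfrac12G_{hi},\qquad G_{hi}=g_h(D,\ell_i)\operatorname{sgn}\varphi_1(Y_i).$$

These fits satisfy (2.1). Since $G_{hi}^2=1$, the loss $\|\hat m_h-\theta\|^2$ is a term free of $h$ minus

$$S_h=n^{-1}\sum_{i\notin\mathcal O}G_{hi}(\theta_i-\bar\theta_i).$$

Every selector based on the ideal data has $ES_{\hat h}=0$. Each unit outside $\mathcal O$ is a fresh unit in the sense of Lemma 1. By (A.4), the expected excess error is therefore at least

$$ES_H=c_F\,E\{(1-N/n)\Gamma\}\ge cr. \tag{A.5}$$

The last step uses $|\Gamma|\le2$ and $E|N/n-p_0|\le n^{-1/2}$.

It remains to make $\mathcal O$ and its values $U_i$ readable from the responses. For small $\eta>0$, set $m(x_i)=\theta_i$ at unmarked units, and at marked units set

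$$m(x_i)=\eta\lfloor\theta_i/\eta\rfloor+\eta^2\Phi(U_i),$$

where $\Phi$ is the normal distribution function. Then $|m(x_i)-\theta_i|\le\eta$. Declare a unit to be in $\mathcal O$ if its response modulo $\eta$ lies in $(0,\eta^2)$, and read $U_i$ from the remainder.

This rule is always correct for units in $\mathcal O$. For the other units, continuity of translation of $f$ in $L^1$ lets us couple the actual and ideal responses so that they agree with probability tending to one as $\eta\to0$, with $n$ fixed. Those ideal responses have a density, so the probability of a false declaration also tends to zero.

Use the decoded values in the formula for the fits. For each value of the labels and the hint, this defines a family of smoothers of the actual responses. When the coupling and decoding succeed, these smoothers equal the ideal fits, and any selector agrees with a selector based on the ideal data. The two excess errors then differ by at most $2\eta$.

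The ideal excess error is bounded by the integrable variable $2n^{-1}\sum_i|\theta_i-\bar\theta_i|$. Hence, for small $\eta$, (A.5) holds for the actual problem with a smaller constant, uniformly over selectors.

This bounds the Bayes excess error, averaged over the labels and the hint. Some fixed value of the labels and hint therefore gives a family, and a conditional prior for $m$, whose Bayes excess error is at least $cr$. The minimax error for that family is no smaller. ∎

**Proof of the lower bound in Theorem 3:** Use the preceding construction with $p=1/2$ and $f$ uniform on $[-1/4,1/4]$. Add to each error an independent variable uniform on $\{-2,-3/2,\ldots,2\}$. The resulting law is symmetric, is bounded by $9/4$, and has a component of density $1/9$ on $[-9/4,9/4]$. So it belongs to $\mathcal F$. Reveal the added variables to the selector, which can only help it. Take $1/(2\eta)$ to be an integer, so that they do not affect decoding.

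Divide $[0,1]$ into $n^3$ equal cells. Make each cell a unit, and let $m$ take that unit's value on it. Then $|m|\le3/4+\eta\le1$. With probability at least $1-1/n$, the design points lie in distinct cells, which serve as units $1,\ldots,n$. Outside this event, and on the sampled cells, set all fits to zero.

Every unsampled cell is a fresh unit, with $E(\theta\mid T)=p_0T/2$. On such a cell put

$$\hat m_h=\tfrac12p_0E(T\mid D,\ell)+\tfrac12g_h(D,\ell).$$

These fits use the responses only through $D_0$, which can be decoded. The calculation leading to (A.5) gives expected excess error at least $(1-n^{-1})(1-n^{-2})p_0E\Gamma/2$. The passage to small $\eta$ and to a fixed family is unchanged. ∎

**Proof of Lemma 1:** Take the hint of Lemma 3 and work on $\mathcal G$. List the first $\min(s,X)$ split blocks, with their vectors $z_l$. Identify $2^s$ of the indices $h$ with sign vectors of length $s$. Let $z^h\in\mathbb R^q$ equal $s^{-1/2}h_kz_l$ on the $k$th listed block $l$, and zero on unlisted blocks. Then $|z^h|\le1$. Let $H$ record the signs of $z_l\cdot(\gamma_l-\bar\gamma_l)$ on the listed blocks.

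Put $e=\gamma-\hat\gamma$, and let $e'$ be a conditionally independent copy of $e$ given $D$. By Lemma 3,

$$E\{j^{-1/2}z^H\cdot(e-e')\mid\mathcal G\}\ge c\kappa, \tag{A.6}$$

and the corresponding expectation given $D$ is nonnegative.

Put $y_h=j^{-1/2}\Lambda^{-1}z^h$, so that $y_h^T\Lambda y_h\le C_1$. Define

$$g_h=-\exp\{\tfrac12(y_h^T\Lambda y_h+v)-C_1\}\,1\{v\le C_1\}\,\sin\omega'\,\sin(t\cdot y_h)$$

on $\mathcal G$, and $g_h=0$ elsewhere. Then $|g_h|\le1$. Average first over $\omega'$, then remove the indicator at a cost of $O(j^{-1})$, and finally average over $t$. Lemma 2 gives

$$E(g_hT_*\mid D,\gamma)=\tfrac12e^{-C_1}w(e)\sinh(j^{-1/2}z^h\cdot e)+O(j^{-1}), \tag{A.7}$$

where $w(e)=\exp(-e^T\Lambda e/2)$.

We now linearize (A.7). Given $D_0$, each of $e$ and $e'$ is $N(0,\Sigma)$. Let $w_0=\exp\{-\operatorname{tr}(\Lambda\Sigma)/2\}$, which is at least $c$. The variance formula for a normal quadratic form gives $E\{w(e)-w_0\}^2\le C/j$.

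Let $\rho(e)$ be $j^{-1/2}$ times the largest Euclidean norm of $s$ blocks of $e$ taken together. There are $\binom Ws\le\exp(s\nu)$ choices of blocks, so Gaussian concentration gives $E\rho(e)^3\le C\kappa^3$.

For $x=j^{-1/2}z^h\cdot e$, we have $|x|\le\rho(e)$ and $x^2\le C_1e^T\Lambda e$. The second inequality implies $w(e)\cosh x\le C$. Since $|\sinh x-x|\le|x|^3\cosh x$, it follows that, simultaneously for all $h$,

$$|w(e)\sinh x-w_0x|\le C\rho(e)^3+\rho(e)|w(e)-w_0| .$$

The right side has mean at most $C(\kappa^3+\kappa j^{-1/2})$. The same bound holds for $e'$.

The term $E(T_*\mid D,\ell_*)$ in $\Gamma$ contributes the expectation of (A.7) with $e'$ in place of $e$. Hence (A.6) gives

$$E(\Gamma\mid\mathcal G)\ge c\kappa-C(\kappa^3+\kappa j^{-1/2}+j^{-1}).$$

Because $j^{-1}\le\kappa^2\le\delta$, this is at least $c\kappa/2$ for small $\delta$ and large $n$. Thus $E\Gamma\ge cr$.

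Finally, replace $g_h$ by the sign of $E[1\{H=h\}\{T_*-E(T_*\mid D,\ell_*)\}\mid D,\ell_*]$. This cannot decrease $E\Gamma$. ∎

**Proof of Lemma 2:** Let $A$ and $B$ be the matrices with rows $a_i$ and $b_i$, $i\in\mathcal O$, and put $G=(\mathrm{Id}+BB^T)^{-1}$. Normal conditioning gives the stated distributions, with

$$\Sigma^{-1}=\mathrm{Id}+A^TGA/j,\qquad t=(a_*-A^TGBb_*)/j,$$

$$\Lambda=\{\mathrm{Id}+A^T(G-G^2)A\}/j^2,\qquad v=\{1+b_*^T(\mathrm{Id}+B^TB)^{-1}b_*\}/j .$$

The phase $\omega'$ is $\omega_*$ plus a function of $(D_0,a_*,b_*)$.

By the central limit theorem, $j\le N-d\le2j$ with probability at least $c$. Condition on such an $N$, and let $\lambda_1,\ldots,\lambda_d$ be the eigenvalues of $(B^TB)^{-1}$. The inverse Wishart moments (von Rosen 1988) are

$$E\sum\lambda_k=\frac d{N-d-1},\qquad E\sum\lambda_k^2=\frac{d(N-1)}{(N-d)(N-d-1)(N-d-3)} .$$

Both have exact order $j$. Each diagonal entry of $(B^TB)^{-1}$ is the reciprocal of a $\chi^2_{N-d+1}$ variable. So, by Minkowski's inequality, the trace has relative standard deviation $O(j^{-1/2})$. Hence, with probability at least $1/2$,

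$$cj\le\sum\lambda_k\le Cj,\qquad\sum\lambda_k^2\le Cj .$$

On this event, the eigenvalues below a large constant account for at least half of $\sum\lambda_k$. Consequently,

$$\operatorname{tr}(G-G^2)=\sum\frac{\lambda_k}{(1+\lambda_k)^2}\ge cj,\qquad\operatorname{tr}G\le N-d+\sum\lambda_k\le Cj .$$

We use the following consequence of the inequalities of Gordon (1985) and Gaussian concentration. If $R$ has operator norm at most one and $u\ge1$, then with probability at least $1-2e^{-u^2}$, every singular value of $RA$ lies within $C(\sqrt q+u)$ of the Frobenius norm of $R$.

Apply this to $R=G^{1/2}$ and $R=(G-G^2)^{1/2}$, with $u=\sqrt{\delta j}$ and $\delta$ small. It follows that the event

$$\mathcal G=\{j\le N-d\le2j,\ \ \operatorname{tr}G\le Cj,\ \ cj\,\mathrm{Id}\le A^T(G-G^2)A\le A^TGA\le Cj\,\mathrm{Id}\}$$

has probability bounded away from zero. It has the required symmetry, and it implies the bounds on $\Sigma$ and $\Lambda$. On $\mathcal G$, the variable $v$ has conditional mean $O(1)$ and variance $O(j^{-1})$, so Chebyshev's inequality completes the proof. ∎

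**Proof of Lemma 3:** All probabilities and mutual informations are conditional on $\mathcal G$.

Generate a hint $Z_l$ for each block, independently given $\gamma$. With probability $1/2$ it reveals $\gamma_l$. Otherwise it is a *code* $(\rho_l,\Pi_l)$, defined as follows. The variable $\log\rho_l$ is uniform on $[-C_2\nu-1,C_2\nu]$, an interval whose length we call $L$. The set $\Pi_l$ is a Poisson process $\Pi_l^0$ of intensity $\rho_l$ on $\mathbb R^\nu$, into which $\gamma_l$ is inserted with probability $1/2$. Whether it was inserted is not revealed.

Suppose that $\gamma_l$ has conditional density $\psi$ before its code is seen. Mecke's formula (Last and Penrose 2017, Theorem 4.1) states that, for nonnegative $\phi$,

$$E\sum_{z\in\Pi^0}\phi(z,\Pi^0)=\rho\int E\phi(z,\Pi^0\cup\{z\})\,dz .$$

It shows that the law of $\gamma_l$ after the code is seen is proportional to

$$\psi(z)\,dz+\rho_l^{-1}\sum_{z\in\Pi_l}\psi(z)\delta_z . \tag{A.8}$$

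*The number of hints.* By the chain rule for mutual information and the bounds on $\Sigma$,

$$\sum_{k=2}^W I(\gamma_1;Z_k\mid D_0,Z_2,\ldots,Z_{k-1})\le I(\gamma_1;\gamma_2,\ldots,\gamma_W\mid D_0)\le\tfrac12\nu\log C_1 .$$

Each $Z_k$ reveals $\gamma_k$ with probability $1/2$, and $W\ge\nu$. So there is a nonrandom $k\in(W/2,W]$ with

$$I(\gamma_1;\gamma_k\mid D_0,Z_2,\ldots,Z_{k-1})\le C. \tag{A.9}$$

Take $Z=(Z_1,\ldots,Z_k)$. By symmetry, (A.9) applies to any two of these $k$ blocks, given $D_0$ and the other $k-2$ hints.

*One block.* For $l\le k$, let $\psi_l$ be the density of $\gamma_l$ given all of $D$ except $Z_l$, and let $\mu_l$ be its mean. Conditioning further on the other blocks shows that $\psi_l$ is a mixture of normal densities with covariance at least $C_1^{-1}\mathrm{Id}$. Hence $\psi_l\le C^\nu$.

A ball of radius $u\sqrt\nu$ has volume at most $(Cu)^\nu$. Also $P(|\gamma_l-\hat\gamma_l|^2>20\nu)\le1/20$. These facts show that, for large $C_2$ and small $c_2$, with probability at least $1/2$,

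$$|\log\psi_l(\gamma_l)|\le C_2\nu,\qquad|\gamma_l-\mu_l|\ge c_2\sqrt\nu . \tag{A.10}$$

Let $\mathcal E_l$ be the event that (A.10) holds, that $Z_l$ is a code with $\gamma_l$ inserted, and that

$$0\le\log\psi_l(\gamma_l)-\log\rho_l\le1,\qquad\rho_l^{-1}\sum_{z\in\Pi_l^0}\psi_l(z)\le2 .$$

The last sum has conditional mean one. By Markov's inequality and the uniform distribution of $\log\rho_l$,

$$1/(16L)\le P(\mathcal E_l)\le1/L. \tag{A.11}$$

On $\mathcal E_l$, the measure (A.8) has total mass less than $6$. So the posterior gives weight at least $1/6$ to the density $\psi_l$, and at least $1/6$ to an atom at distance at least $c_2\sqrt\nu$ from $\mu_l$. Along the line joining the atom to $\mu_l$, its mean absolute deviation is at least $c_2\sqrt\nu/6$. Thus $\mathcal E_l$ implies that block $l$ is split, with $c_1=c_2/7$.

*Two blocks.* Let $D^\circ$ be $D$ without $Z_1$ and $Z_2$. Let $\psi^\circ$ be the joint density of $(\gamma_1,\gamma_2)$ given $D^\circ$, with marginals $\psi^\circ_1$ and $\psi^\circ_2$, and put

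$$J=\log\frac{\psi^\circ(\gamma_1,\gamma_2)}{\psi_1^\circ(\gamma_1)\psi_2^\circ(\gamma_2)} .$$

By (A.9), $EJ\le C$. Since $Ee^{-J}\le1$, it follows that $E|J|\le C$.

If $Z_1$ is a code with $\gamma_1$ inserted, (A.8) gives

$$\frac{\psi_2(\gamma_2)}{\psi_2^\circ(\gamma_2)}=\frac{1+e^Ju+Q'}{1+u+Q},\qquad u=\psi_1^\circ(\gamma_1)/\rho_1,$$

where

$$Q=\rho_1^{-1}\sum_{z\in\Pi_1^0}\psi_1^\circ(z),\qquad Q'=\rho_1^{-1}\sum_{z\in\Pi_1^0}\frac{\psi^\circ(z,\gamma_2)}{\psi_2^\circ(\gamma_2)} .$$

Given everything except $\Pi_1^0$, both $Q$ and $Q'$ have mean one. The logarithm of the displayed ratio has absolute value at most $|J|+\log(1+Q+Q')$.

Therefore $\mathcal E_1\cap\mathcal E_2$ requires two things. First, $\log\rho_1$ must lie in a unit interval determined by $(D^\circ,\gamma,Z_2)$. Second, with $y=|\log\psi_2^\circ(\gamma_2)-\log\rho_2|$, we need

$$1+Q+Q'\ge\exp(y-1-|J|).$$

By Markov's inequality, the second requirement has conditional probability at most $\min\{1,3\exp(1+|J|-y)\}$, whatever the value of $\rho_1$. Integrating over $\log\rho_1$ and then over $\log\rho_2$ gives

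$$P(\mathcal E_1\cap\mathcal E_2)\le CL^{-2}E(1+|J|)\le CL^{-2}. \tag{A.12}$$

The same bound holds for every pair of blocks.

Since $k/L$ has exact order $s$, (A.11) and (A.12) show that $X'=\sum_{l\le k}1\{\mathcal E_l\}$ satisfies $EX'\ge cs$ and $EX'^2\le Cs^2$. By the Paley–Zygmund inequality, $X'\ge cs/2$ with probability bounded away from zero. As $X\ge X'$, the lemma follows. ∎
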